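# ITERATED LOGARITHMS IN THE OPTIMAL RATES OF HORIZON-TUNED KRASNOSEL'SKIĬ–MANN ITERATIONS WITH CONVEX COMBINATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how far convex combination steps can accelerate the Krasnosel'skiĭ–Mann iteration for nonexpansive mappings in Hilbert spaces, when the parameters are tuned to a horizon $N$ and all auxiliary sequences start at the initial point. For the iteration of Lv and Mo, under their parameter conditions, the best worst-case residual after $N$ steps has exact order $\sqrt{\log N}/N$. We then consider all schemes that update $n\ge2$ stored vectors by fixed affine combinations and one evaluation of the mapping per step. The best bound valid for the residuals at all evaluation points from step $N$ on has order $\sqrt{\log^{(n-1)}N}/N$, where the iterated logarithm is truncated below at $1$ and the constants are absolute. Hence such schemes reach the order $1/N$ with $\log^*N+O(1)$ vectors, and not with fewer.

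Keywords. Krasnosel'skiĭ–Mann iteration, convex combination, lower bound, iterated logarithm.

## 1. INTRODUCTION

Let $T$ be a nonexpansive mapping on a real Hilbert space $\mathcal H$, with a nonempty fixed point set $\mathrm{Fix}(T)$. Given $x^0\in\mathcal H$, we seek a point $x$ whose residual $\|x-Tx\|$ is small compared with $R:=\mathrm{dist}(x^0,\mathrm{Fix}(T))$.

The Krasnosel'skiĭ–Mann (KM) iteration [13, 16],
$$x^{k+1}=(1-\lambda)x^k+\lambda Tx^k,\qquad \lambda\in(0,1),$$
has residual $O(R/\sqrt N)$ after $N$ steps [5]. Dong et al. modified it by two inertial steps [8] and by two convex combination steps [9]. Lv and Mo [15] used one step of each kind in their accelerated KM iteration (aKM):
$$\begin{cases}y^{k+1}=(1-\mu)x^k+\mu y^k,\\ z^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\\ x^{k+1}=(1-\lambda)y^{k+1}+\lambda Tz^{k+1}.\end{cases}\tag{1.1}$$
They proved weak convergence and observed acceleration numerically. Their main assumption, in the form used in their proof, is $(\mu+\delta_0\lambda)(\lambda\beta_k(1+\beta_k)+\eta_0)\le\delta_0(1-\lambda)$ for some $\delta_0\in(0,1)$ and $\eta_0>0$. Their parameters therefore satisfy

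(D) $\mu\in[0,1)$, $\lambda\in(0,1)$, $\beta_k\in[0,1]$ and $\lambda\beta_k(1+\beta_k)(\lambda+\mu)\le1-\lambda$.

With suitable time-varying coefficients, the optimal rate is known. Halpern's iteration attains $2R/(N+1)$ [14], and no deterministic method does better [17]. Inertial schedules also attain the order $1/N$ [4, 18].

Less is known for constant coefficients, the setting formalized by Arjevani et al. [2]. Diakonikolas and Wang [7] proved a lower bound of order $N^{-1/2}$ for KM and similar one-step methods. For monotone equations, Golowich et al. [12, Theorem 7] proved one for multi-step methods, with a constant that depends on the method. Such a bound does not limit what can be gained by tuning the coefficients to $N$. Indeed, Diakonikolas [6, Lemma 1] showed that $x^{k+1}=\varepsilon x^0+(1-\varepsilon)Tx^k$, with a suitable constant $\varepsilon$, has residual $O(R\log N/N)$ for all $k\ge N$. This is the best previous bound known to us for constant coefficients and bounded memory.

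In this paper, we determine the optimal orders when all sequences start at $x^0$ and the parameters may depend on $N$. Under (D), the optimal order for aKM is $\sqrt{\log N}/N$, and it is attained without inertia. For constant-coefficient recursions in $d$ past evaluation points and $d+L$ past values of $T$, where $L\ge1$ and $d+L\ge2$, it is
$$\frac{\sqrt{\log^{(d)}(N/L)}}{N},\tag{1.2}$$
with the iterated logarithm truncated below at $1$. Thus each further convex combination step gains one more logarithm, while further values of $T$ only change the innermost argument. The lower bound for aKM holds for every iterate up to step $N$. The lower bound (1.2) concerns guarantees that hold at all evaluation points from step $N$ on.

Section 2 defines the schemes and collects lemmas. Section 3 treats aKM. Section 4 constructs an iteration attaining (1.2), and Section 5 proves the matching lower bound.

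## 2. PRELIMINARIES

Our notation is as follows:

(1) $\Lambda_0(x)=\max\{1,x\}$ and $\Lambda_{d+1}(x)=\max\{1,\log\Lambda_d(x)\}$, so that $\Lambda_{d+1}\le\Lambda_d$.

(2) $\log^*x$ is the least $d$ with $\Lambda_d(x)=1$.

For a bounded sequence $\{v_l\}\subset\mathcal H$ and weights $\gamma_l\ge0$ with sum $1$,
$$\Big\|\sum_l\gamma_lv_l\Big\|^2=\sum_l\gamma_l\|v_l\|^2-\sum_{l<i}\gamma_l\gamma_i\|v_l-v_i\|^2.\tag{2.1}$$

**Definition 2.1.** For integers $d,L\ge0$, the class $\mathcal M(d,L)$ consists of the schemes
$$z^k=\sum_{i=1}^d\alpha_iz^{k-i}+\sum_{i=1}^{d+L}\alpha_i'u^{k-i},\qquad u^k=Tz^k\qquad(k\ge0),$$
where $z^k=u^k=x^0$ for $k<0$, and the coefficients are real numbers of arbitrary sign with total sum $1$. For such a scheme, $E_N$ is the least $\rho\in[0,\infty]$ such that
$$\|z^k-Tz^k\|\le\rho R\quad\text{for all }k\ge N\text{ and all }\mathcal H,\ T,\ x^0.$$

Put $P(w)=\sum\alpha_i'w^i$ and $Q(w)=1-\sum\alpha_iw^i$, so that $P(1)=Q(1)$. The iterates are determined by the *transfer function* $g=P/Q$ through the formal identity
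$$\sum_{k\ge0}(z^k-x^0)w^k=g(w)\sum_{k\ge0}(u^k-x^0)w^k.\tag{2.2}$$

An *$n$-vector scheme* stores $\xi^k\in\mathcal H^n$, starts from $\xi^0=(x^0,\dots,x^0)$, and sets
$$z^k=\mathbf c^\top\xi^k,\qquad \xi^{k+1}=\mathbf A\xi^k+\mathbf b\,Tz^k,$$
with fixed real coefficients satisfying $\mathbf c^\top\mathbf 1=1$ and $\mathbf A\mathbf 1+\mathbf b=\mathbf 1$. It belongs to $\mathcal M(n,0)$, with $Q=\det(I-w\mathbf A)$ and $Q-P=\det(I-w(\mathbf A+\mathbf b\mathbf c^\top))$.

With constant parameters, the methods of [8, 9] mentioned above are 2-vector schemes. The evaluation points of aKM with $\beta_k\equiv\beta$ form a scheme in $\mathcal M(1,2)$, with
$$g(w)=\frac{\lambda w(1+\beta-\beta w)(1-\mu w)}{1-(1-\lambda+\lambda\mu)w}.$$

The next lemma treats two kinds of moving average at once.

**Lemma 2.2.** *Let $m\ge2$ be an integer. Let $\pi$ be either the geometric distribution $\pi(l)=\frac1m(1-\frac1m)^l$, $l\ge0$, or the uniform distribution on $\{0,\dots,m-1\}$. Let $\{u^k\}_{k\in\mathbb Z}$ lie in a ball of radius $R$ and be constant for $k<0$. Put*
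$$y^k=\sum_{l\ge0}\pi(l)u^{k-l},\qquad a_k=\|u^k-u^{k-1}\|,\qquad b_k=\|y^k-y^{k-1}\|.$$
*Then there are numbers $\Phi_k$, with $\Phi_0=0$, such that:*

(i) $b_k\le2R/m$ *and* $\|u^{k-1}-y^{k-1}\|\le\Phi_k\le2R$;

(ii) $\Phi_{k+1}+b_k\le\Phi_k+a_k$;

(iii) $\sum_{k\in I}\Phi_k\le m\big(\Phi_{k_0}+\sum_{k\in I}a_k\big)$ *for every* $I=\{k_0,\dots,k_0+n-1\}$;

(iv) $\sum_kb_k^2\le8m^{-2}\sum_k\sum_l\pi(l)\|u^k-u^{k-l}\|^2$.

*Proof.* Set $v^k=u^k-u^{k-1}$ and
$$h_i^k=\sum_{l\ge0}\pi(i+l)v^{k-l},\qquad\Phi_k=\sum_{i\ge1}\|h_i^{k-1}\|.$$
Summation by parts gives
$$h_i^k=\sum_{l\ge1}\big(\pi(i+l-1)-\pi(i+l)\big)(u^k-u^{k-l}).\tag{2.3}$$
Since $\pi$ is nonincreasing, $\|h_i^k\|\le2R\pi(i)$. Moreover, $h_0^k=y^k-y^{k-1}$ and $\sum_{i\ge1}h_i^k=u^k-y^k$. This proves (i).

Taking norms in $h_i^k=h_{i+1}^{k-1}+\pi(i)v^k$ and summing over $i\ge0$ gives (ii). Iterating the same identity back to time $k_0-1$ gives
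$$\sum_{k\in I}\Phi_k\le\sum_{i\ge1}i\|h_i^{k_0-1}\|+\Big(\sum_{i\ge1}i\pi(i)\Big)\sum_{k\in I}a_k.$$
The mean of $\pi$ is at most $m$. In the uniform case $h_i^k=0$ for $i\ge m$, and in the geometric case $h_i^k=(1-1/m)^ih_0^k$. In both cases the first sum on the right is at most $m\Phi_{k_0}$, which proves (iii).

In the geometric case, (2.3) gives $b_k\le(m-1)^{-1}\sum_l\pi(l)\|u^k-u^{k-l}\|$, and (iv) follows from Jensen's inequality. In the uniform case,
$$m^2b_k^2=\|u^k-u^{k-m}\|^2\le\frac2{m-1}\sum_{l=1}^{m-1}\big(\|u^k-u^{k-l}\|^2+\|u^{k-l}-u^{k-m}\|^2\big).$$
Summing over $k\in\mathbb Z$ and using $4m/(m-1)\le8$ gives (iv). □

**Lemma 2.3** ([3, Lemma 2.47 and Theorem 4.27])**.** *If $z^k-Tz^k\to0$ and $\lim_k\|z^k-p\|$ exists for every $p\in\mathrm{Fix}(T)$, then $\{z^k\}$ converges weakly to a fixed point of $T$.*

The three parts of the last lemma are Bernstein's inequality, convolution with a shifted Fejér kernel, and the Schwarz–Pick lemma for the half-plane.

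**Lemma 2.4** (see [11, 19])**.** *Let $\varphi(t)=\sum c_nt^n$ be a polynomial with $|\varphi|\le\rho$ on the unit circle.*

(i) $|\varphi'(1)|\le\rho\deg\varphi$.

(ii) *If $N\ge1$ is an integer and $\theta_n=\max\{0,1-|n-2N|/N\}$, then $|\sum\theta_nc_nt^n|\le\rho$ for $|t|=1$.*

(iii) *Let $f$ be analytic with positive real part in the unit disc, and real on $(-1,1)$. For $0\le r<1$ and $|w|<1$,*
$$|f(w)|\le f(r)\frac{1+\eta}{1-\eta}\le\frac{4f(r)|1-rw|^2}{(1-r^2)(1-|w|^2)},\qquad\eta:=\Big|\frac{w-r}{1-rw}\Big|.$$

## 3. THE OPTIMAL RATE OF THE ACCELERATED KRASNOSEL'SKIĬ–MANN ITERATION

**Theorem 3.1.** *Let $N\ge9$, and let $\{x^k\}$ be generated by* (1.1) *with $x^{-1}=y^0=x^0$.*

(i) *If $\beta_k\equiv0$ and $\lambda=\mu=1-2\log N/N$, then*
$$\|x^k-Tx^k\|\le\frac{12\sqrt{\log N}}{N}R\qquad\text{for all }k\ge N.$$

(ii) *For all parameters satisfying* (D), *there are a Hilbert space, a linear isometry $T$ and a point $x^0$ with $R=1$ such that*
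$$\|x^k-Tx^k\|\ge\frac{\sqrt{\log N}}{2500N}\qquad\text{for all }0\le k\le N.$$

*Proof.* (i) Put $\varepsilon=1-\lambda\le1/2$, $a_k=\|x^{k+1}-x^k\|$ and $b_k=\|y^{k+1}-y^k\|=\varepsilon\|x^k-y^k\|$. Let $p$ be the fixed point nearest to $x^0$. As in [15, (3.5)], identity (2.1) gives
$$\|x^{k+1}-p\|^2+\lambda\|y^{k+1}-p\|^2\le\|x^k-p\|^2+\lambda\|y^k-p\|^2-\lambda\varepsilon\|x^k-y^k\|^2.$$
Hence $\sum_kb_k^2\le3\varepsilon R^2$. For $k\ge1$, nonexpansiveness and (1.1) give
$$a_k\le\lambda a_{k-1}+\varepsilon b_k,\qquad b_k\le\varepsilon a_{k-1}+\lambda b_{k-1}.$$
Therefore $W_k:=a_k+\lambda b_k$ is nonincreasing. Since $\lambda(Tx^k-x^k)=x^{k+1}-x^k+\lambda\varepsilon(x^k-y^k)$, we have $\lambda\|x^k-Tx^k\|\le W_k$.

Using $a_0\le2\lambda R$, we obtain
$$W_k\le2\lambda^{k+1}R+c_k,\qquad c_k:=\lambda b_k+\varepsilon\sum_{i=0}^{k-1}\lambda^ib_{k-i}.$$
Young's convolution inequality gives $\sum c_k^2\le3(1+\lambda)^2\varepsilon R^2$. So some integer $k\in[N/2,N]$ has $c_k\le(1+\lambda)\sqrt{6\varepsilon/N}\,R$. For this $k$ we also have $\lambda^k\le1/N$. Consequently,
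$$\frac{W_N}\lambda\le\frac{2+3\sqrt{12\log N}}NR\le\frac{12\sqrt{\log N}}NR.$$

(ii) Put $\delta=1-\lambda\mu$ and $\gamma_k=\lambda\beta_k$. Condition (D) gives $\gamma_k\mu+2\gamma_k^2\le1-\gamma_k$. Thus $G=\gamma_k(1+\mu)$ satisfies $G+G^2/2\le1$, and so $\gamma_k(1+\mu)\le3/4$.

First take $\mathcal H=\mathbb C$, $x^0=1$ and $Tx=tx$. We run the recursion for every complex $t$ with $|t-1|\le\delta/400$. As long as $x^k\ne0$, define
$$e_k=\frac{y^k-x^k}{x^k},\quad v_k=\frac{x^k-x^{k-1}}{x^k},\quad q_k=\frac{x^{k+1}}{x^k}-1,\quad\omega_k=\lambda(t-1)+t\gamma_kv_k.$$
Then (1.1) becomes
$$q_k=(1-\lambda)\mu e_k+\omega_k,\qquad v_{k+1}=\frac{q_k}{1+q_k},\qquad e_{k+1}=\frac{(1-\delta)e_k-\omega_k}{1+q_k}.$$

We claim that $x^k\ne0$, $|e_k|\le1/20$ and $|v_k|\le(1+\mu)\delta/18$ for all $k$. This is true for $k=0$. If it is true for $k$, then, since $1-\lambda\le\delta$,
$$|\omega_k|\le\frac\delta{400}+\frac{401}{400}\cdot\frac\delta{24}\le\frac{9\delta}{200},\qquad|q_k|\le\frac{(1+\mu)\delta}{20}\le\frac\delta{10}.$$
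This gives $x^{k+1}\ne0$, the bound on $v_{k+1}$, and
$$|e_{k+1}|\le\frac{(1-\delta)/20+9\delta/200}{1-\delta/10}=\frac1{20}.$$
The claim follows by induction.

For $k\le N$, let $h(\zeta)=\sum_{i<k}\log(1+q_i)$, evaluated at $t=e^\zeta$. This function is analytic and bounded by $N\delta/9$ on $|\zeta|\le\delta/500$. It vanishes at $0$ and has real Taylor coefficients, so only even powers contribute to its real part on the imaginary axis. For $\theta=\delta/(1000\sqrt{1+N\delta})$, Cauchy's estimates give
$$|\mathrm{Re}\,h(i\theta)|\le\frac{N\delta}9\sum_{n\ge1}\big(4(1+N\delta)\big)^{-n}\le\frac1{27}.$$
Since $x^k=e^h$, the rotation $t=e^{i\theta}$ satisfies
$$\|x^k-Tx^k\|\ge e^{-1/27}|1-e^{i\theta}|\ge\frac{0.9\,\delta}{1000\sqrt{1+N\delta}}\qquad(0\le k\le N).\tag{3.1}$$
If $N\delta\ge\frac12\log N$, then $\delta/\sqrt{1+N\delta}\ge\sqrt{\log N}/(2N)$, and (3.1) proves (ii).

Otherwise $\delta<\log N/(2N)\le1/8$. Let $T$ be the right shift on $\ell^2(\{0,1,\dots\})$, and let $x^0=(1,0,0,\dots)$. By induction, $x^k$ is supported on the coordinates $0,\dots,k$, and its coordinate $k$ is at least $\lambda^k$. Coordinate $k+1$ of the residual then gives
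$$\|x^k-Tx^k\|\ge\lambda^k\ge(1-\delta)^N\ge N^{-4/7}\ge\frac{\sqrt{\log N}}N\qquad(0\le k\le N).$$
This proves (ii) in the remaining case. □

**Remark 3.2.** By (3.1), improving the worst-case order $N^{-1/2}$ under (D) requires $\lambda\mu\to1$. The experiments with aKM in [15] use $\mu\le0.01$, so the gain in Theorem 3.1 occurs at the opposite end of the range of $\mu$.

## 4. THE MULTI-SCALE KRASNOSEL'SKIĬ–MANN ITERATION

We now run several averages at once. Each one reduces the residual to a level at which the next slower one can take over. Anchors of different strengths are used in successive stages in [1, 6]; here they all act at every step, with constant weights. Uniform moving averages for linear mappings are studied in [10].

Fix integers $N\ge1$, $d\ge0$ and $L\ge1$ with $d+L\ge2$. For $j\ge1$, set
$$\ell_1=\Lambda_d(N/L),\quad\ell_{j+1}=e^{\ell_j},\quad\tau_j=\frac N{120\cdot4^j\ell_j},\quad m_j=\max\{2,\lfloor\tau_j\rfloor\},\quad\varepsilon_j=\frac1{2^jm_j}.$$
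Let $J_0$ be the number of indices $j$ with $\tau_j\ge2$, let $J=\max\{1,J_0\}$, and let $\lambda=1-\sum_{j=1}^J\varepsilon_j\ge1/2$. The sequence $\{m_j\}$ is nonincreasing, and
$$m_j\ge\tau_j/2\quad(j\ge1),\qquad m_j\le\tau_j\quad(j\le J_0),\qquad m_{J_0+1}=2.\tag{4.1}$$

**Algorithm** Multi-scale Krasnosel'skiĭ–Mann iteration

Set $z^0=x^0$, and $u^k=y_j^k=x^0$ for $k<0$. For $k\ge0$ and $1\le j\le J$, compute
$$\begin{cases}u^k=Tz^k,\\ y_j^k=(1-1/m_j)y_j^{k-1}+u^k/m_j&\text{if }j\le d,\\ y_j^k=(u^k+u^{k-1}+\dots+u^{k-m_j+1})/m_j&\text{if }j>d,\\ z^{k+1}=\lambda u^k+\sum_{j=1}^J\varepsilon_jy_j^k.\end{cases}\tag{4.2}$$

**Theorem 4.1.** *Scheme* (4.2) *belongs to $\mathcal M(d,L)$, and for $L=1$ it is a $(d+1)$-vector scheme. The sequence $\{z^k\}$ converges weakly to a fixed point of $T$, and*
$$\|z^k-Tz^k\|\le\frac{810\sqrt{\Lambda_d(N/L)}}NR\qquad\text{for all }k\ge N.$$

*Proof.* We have $\ell_{d+1}\ge N/L$, so $m_j\le\tau_j\le L$ for $d<j\le J_0$. If $J_0=0$, a uniform average occurs only when $d=0$, and then $m_1=2\le L$. Thus every uniform average has length at most $L$, and none occurs if $L=1$.

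Let $\pi_j$ be the distribution defining $y_j$. The transfer function is $w\big(\lambda+\sum_j\varepsilon_j\sum_l\pi_j(l)w^l\big)$, so the scheme lies in $\mathcal M(d,L)$. For $L=1$ it stores only $z^k$ and the at most $d$ vectors $y_j^{k-1}$.

Let $p$ be the fixed point nearest to $x^0$. By convexity, all vectors in (4.2) lie within distance $R$ of $p$. Apply Lemma 2.2 to each $y_j$, and write $a_k$, $b_{j,k}$, $\Phi_{j,k}$ for the resulting quantities.

*Step 1: a monotone bound on the residual.* Put
$$W_k=a_k+\sum_{i=1}^J\varepsilon_i\Phi_{i,k}.$$
Since $u^k-z^k=u^k-u^{k-1}+\sum_i\varepsilon_i(u^{k-1}-y_i^{k-1})$, Lemma 2.2(i) gives $\|z^k-Tz^k\|\le W_k$. Also $W_0=a_0\le2R$. For $k\ge0$,
$$a_{k+1}\le\|z^{k+1}-z^k\|\le\lambda a_k+\sum_i\varepsilon_ib_{i,k}.\tag{4.3}$$
Together with Lemma 2.2(ii), this shows that $\{W_k\}$ is nonincreasing.

*Step 2: decay over a block.* Fix $j\le J$ and $I=\{k_0,\dots,k_0+n-1\}$ with $k_0\ge0$. Let $U_k=W_k-\varepsilon_j\Phi_{j,k}\ge0$. Combining (4.3) with Lemma 2.2(ii) for $i\ne j$ gives $U_{k+1}\le U_k-\varepsilon_j(a_k-b_{j,k})$. Hence
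$$\sum_Ia_k\le\frac{W_{k_0}}{\varepsilon_j}+\sum_Ib_{j,k}.$$
Using Lemma 2.2(iii) for $i\ge j$ and Lemma 2.2(i) for $i<j$, we also have
$$nW_{k_0+n}\le\sum_IW_k\le2\sum_Ia_k+m_jW_{k_0}+2Rn\sum_{i<j}\varepsilon_i.$$
Therefore
$$W_{k_0+n}\le\frac{3W_{k_0}}{n\varepsilon_j}+\frac2n\sum_Ib_{j,k}+2R\sum_{i<j}\varepsilon_i.\tag{4.4}$$

*Step 3: descent through the scales.* With the integer $n=12/\varepsilon_j$, inequality (4.4) yields $W_{k_0+n}\le W_{k_0}/4+6R/m_j$. After $q$ such blocks,
$$W_{k_0+qn}\le4^{-q}W_{k_0}+8R/m_j.$$
Let $j\le J_0$ and take $q=\lceil\ell_j\rceil+3\le5\ell_j$. By (4.1), $9m_j/m_{j+1}\le72e^{\ell_j}\le4^q$. So the bound $W\le9R/m_{j+1}$ improves to $W\le9R/m_j$ within
$$qn\le60\cdot2^j\ell_jm_j\le N/2^{j+1}$$
steps. We start from $W_0\le9R/m_{J_0+1}$ and apply this for $j=J_0,\dots,1$. This gives an index $k_1\le N/2$ with
$$W_{k_1}\le9R/m_1.\tag{4.5}$$

*Step 4: the slowest scale.* Write $z^{k+1}=\sum_{l\ge0}\gamma_lu^{k-l}$, where $\gamma_l=\lambda\mathbf 1_{\{l=0\}}+\sum_j\varepsilon_j\pi_j(l)$. Set
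$$\Gamma_l=\sum_{i\ge l}\gamma_i,\qquad V_k=\sum_{l\ge0}\Gamma_l\|u^{k-l}-p\|^2.$$
Then $\sum_l\Gamma_l\le1+\sum_j\varepsilon_jm_j\le2$, so $V_0\le2R^2$. By nonexpansiveness, (2.1) and $\gamma_0\ge1/2$,
$$V_{k+1}-V_k=\|u^{k+1}-p\|^2-\sum_l\gamma_l\|u^{k-l}-p\|^2\le-\frac{\varepsilon_1}2\sum_l\pi_1(l)\|u^k-u^{k-l}\|^2.\tag{4.6}$$
Lemma 2.2(iv) now gives $\sum_kb_{1,k}^2\le64R^2/m_1$. Apply (4.4) with $j=1$ and $k_0=k_1$. By (4.5) and the Cauchy–Schwarz inequality,
$$W_{k_1+n}\le\frac{54R}n+\frac{16R}{\sqrt{m_1n}}\qquad(n\ge1).\tag{4.7}$$
Taking $n=N-k_1\ge N/2$ and using $m_1\ge N/(960\ell_1)$, we get $W_N\le810\sqrt{\ell_1}\,R/N$. This is the stated rate.

Finally, (4.7) shows that $a_k\to0$ and $z^k-u^k\to0$. Inequality (4.6) holds for every $p\in\mathrm{Fix}(T)$, so the corresponding $V_k$ converges. By dominated convergence, $V_k-(\sum_l\Gamma_l)\|u^k-p\|^2\to0$. Hence $\lim_k\|z^k-p\|$ exists, and Lemma 2.3 gives weak convergence. □

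## 5. THE LOWER BOUND FOR CONSTANT COEFFICIENTS

Fix $N\ge1$ and a scheme as in Definition 2.1 with $\rho:=E_N<\infty$. Let $g$ be its transfer function, and put
$$K=2N\rho,\qquad f=1-g,\qquad\psi(\sigma)=f(1-\sigma)\quad(0\le\sigma\le1).$$
We follow the growth of $N\psi(\sigma)$ as $\sigma$ increases. It stays below a constant times $K^2$ until $\sigma$ approaches the distance from $1$ to the nearest pole of $g$. Each pole then permits at most one exponentiation.

**Lemma 5.1.** *The function $g$ has no pole in the closed unit disc, and $|g(w)|\le|w|$ there. Moreover, $K\ge1$, $N\psi(0)\le K$, and*
$$|Nf(w)|^2|g(w)|^{2N}\le\frac{K|1-w|}{1-|w|^2}\qquad(|w|<1).\tag{5.1}$$

*Proof.* Take $\mathcal H=\mathbb C$, $x^0=1$ and $Tz=tz$ with $|t|\le1$. The residual $\varphi_k(t)=(1-t)z^k$ is a polynomial in $t$ of degree at most $k+1$. It satisfies $\varphi_k'(1)=-1$, and $|\varphi_k(t)|\le\rho$ for $k\ge N$. Lemma 2.4(i) gives $\rho\ge1/(N+1)$, so $K\ge1$.

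By (2.2),
$$\sum_{k\ge0}\varphi_k(t)w^k=\frac{(1-t)f(w)}{(1-w)(1-tg(w))}.\tag{5.2}$$
The series converges for $|w|<1$. If $g(w_0)=1/t$ with $|w_0|<1$ and $0<|t|<1$, the right side would have a pole at $w_0$. Thus $g$ takes no finite value of modulus greater than $1$ in the open disc. Being rational, it has no pole in the closed disc. Since $g(0)=0$, Schwarz's lemma gives $|g(w)|\le|w|$.

For $t=-1$ and $0<w<1$, (5.2) gives
$$f(w)\le\frac{2f(w)}{1+g(w)}=(1-w)\sum_k\varphi_k(-1)w^k.$$
Letting $w\to1$ yields $\psi(0)\le\rho$, so $N\psi(0)\le K$.

Now fix $|w|<1$. For $n\ge1$, the coefficient of $t^n$ in (5.2) is $-f(w)^2g(w)^{n-1}/(1-w)$. Multiply the coefficients by the weights $\theta_n$ of Lemma 2.4(ii). This annihilates $\varphi_k$ for $k<N$ and leaves the other polynomials bounded by $\rho$. Choosing $|t|=1$ with $tg(w)=|g(w)|$, we obtain
$$\frac{|f(w)|^2}{|1-w|}\sum_n\theta_n|g(w)|^{n-1}\le\frac\rho{1-|w|}.$$
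The weights have sum $N$ and are symmetric about $2N$. By Jensen's inequality, the sum on the left is at least $N|g(w)|^{2N}$. Since $1-|w|^2\le2(1-|w|)$, (5.1) follows. □

By Lemma 5.1, $\mathrm{Re}\,f>0$ in the unit disc. Together with Lemma 2.4(iii), it also gives
$$\sigma\le\psi(\sigma)\le2,\qquad\psi(\sigma')\le\frac{2\sigma'}\sigma\psi(\sigma)\qquad(0<\sigma\le\sigma'\le1).\tag{5.3}$$

We count the poles of $g$ in the extended plane, with multiplicity. The *size* of a pole $p$ is $s(p)=\min\{1,|1-p|\}$, with $s(\infty)=1$. For $0\le a\le b\le1/4$ with $b>0$, we call $[a,b]$ a *$j$-gap* if the poles can be divided into at most $j$ *inner* poles and the remaining *outer* poles so that
$$s(p)\le a/2\ \text{ for every inner }p,\qquad\sum_{p\text{ outer}}\frac b{s(p)}\le\frac12.$$
The next lemma uses a maximum principle argument of Bernstein–Walsh type.

**Lemma 5.2.** *If $\sigma>0$ belongs to a $j$-gap, then $|f(w)|\le10^{j+4}\psi(\sigma)$ on the whole circle $|1-w|=\sigma$.*

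*Proof.* Let $r=1-\sigma\ge3/4$. For each pole $p$, put
$$B_p(w)=\frac{r(w-p)}{r^2-\bar pw}\quad(p\ne\infty),\qquad B_\infty(w)=\frac rw.$$
The function $f(w)(w-r^3)^{-2}\prod_pB_p(w)$ is analytic on $|w|\ge r$, including at infinity. On $|w|=r$ we have $|B_p|=1$ and $|1-rw|=|w-r^3|/r$. Lemma 2.4(iii) and the maximum principle therefore give
$$|f(w)|\prod_p|B_p(w)|\le\frac{4\psi(\sigma)|w-r^3|^2}{r^2(1-r^2)^2}\qquad(|w|\ge r).$$
Let $|1-w|=\sigma$. Then $|w|\ge r$, $|w-r^3|\le4\sigma$ and $1-r^2\ge7\sigma/4$, so the right side is at most $40\psi(\sigma)$.

For a finite pole $p$, with $\Delta=|1-p|$,
$$\frac1{|B_p(w)|}\le\frac{3\sigma+(1+\sigma)\Delta}{(1-\sigma)|\Delta-\sigma|}.$$
For an inner pole, $\Delta\le\sigma/2$, and this is at most $10$. For an outer pole, put $x=\sigma/s(p)\le1/2$. The bound is then at most $(1+4x)/(1-x)^2\le e^{8x}$. Also $1/|B_\infty(w)|\le(1+\sigma)/(1-\sigma)\le e^{8\sigma}$. The outer poles thus contribute at most $e^4$ in total, and $40e^4\le10^4$. □

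**Lemma 5.3.** *Let $[a,b]$ be a $j$-gap, and put $M=10^{j+4}$, $A=N\psi(a)$ and $B=N\psi(b)$. Then*
$$B\le M^7K^2e^{16MA}.\tag{5.4}$$

*Proof.* Set $q=\sqrt{MB}$ and $D=2MA+3$. It suffices to prove
$$q\le16M^2Ke^{4D},\tag{5.5}$$
because then $B\le256e^{24}M^3K^2e^{16MA}$, and $256e^{24}\le M^4$. We may assume $q\ge8MD$, since otherwise (5.5) is immediate.

Put $\sigma=b/q\le b/2$. By (5.3), $a\le2bA/B=2MAb/q^2\le\sigma/2$. The function $F(\zeta)=Nf(1-\zeta)$ is analytic on $a\le|\zeta|\le b$ and has real Laurent coefficients $c_n$. By Lemma 5.2 and Cauchy's estimates,
$$|c_n|\le q^2b^{-n}\quad(n\ge1),\qquad|c_{-n}|\le MAa^n\quad(n\ge0).$$
If $a=0$, the second estimate holds because $c_0=A$ and there are no negative powers. Summing the two geometric series gives
$$|F(\zeta)-c_1\zeta|\le2MA+2=D-1\qquad(|\zeta|=\sigma).\tag{5.6}$$
By (5.3), $F(\sigma)\ge B\sigma/(2b)=q/(2M)$. Applying (5.6) first at $\sigma$ and then at $\zeta$, we find
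$$|F(\zeta)|\ge\frac q{2M}-2D\ge\frac q{4M}\qquad(|\zeta|=\sigma).$$

Choose $\zeta$ with $|\zeta|=\sigma$ and $\mathrm{Re}\,\zeta=b/q^2$, and let $w=1-\zeta$. Then
$$1-|w|^2=\frac{2b-b^2}{q^2}\ge\frac b{q^2},\qquad\frac{|1-w|}{1-|w|^2}\le q.$$
Since $c_1$ is real and $|c_1|\le q^2/b$, (5.6) gives $\mathrm{Re}\,F(\zeta)\le D$. Hence $|g(w)|\ge1-D/N$. From $2N\ge B\ge64MD^2$ we get $D/N\le1/2$, and so $|g(w)|^{2N}\ge e^{-4D}$. Now (5.1) yields $q^2e^{-4D}/(16M^2)\le Kq$, which is (5.5). □

**Theorem 5.4.** *Let $N,L\ge1$ and $d\ge0$ be integers, and let $c=10^{-19}$. Every scheme in $\mathcal M(d,L)$ satisfies*
$$E_N\ge\frac{c\sqrt{\Lambda_d(N/L)}}N.$$
*Every scheme in $\mathcal M(d+1,0)$ satisfies the same inequality with $L=1$.*

*Proof.* We may assume that $E_N<\infty$. We may also assume $g\not\equiv0$, since otherwise $z^k=x^0$ and $E_N=2$. Thus $g$ has a pole. We set aside some poles and define a radius $b_*$ as follows.

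(a) For $\mathcal M(d,L)$, set aside $L$ poles at infinity, or all poles at infinity if there are fewer. Put $b_*=1/(4L)$.

(b) For $\mathcal M(d+1,0)$, set aside one pole of largest size $s_*$. Put $b_*=s_*/4$ and $L=1$.

In both cases, the poles set aside satisfy $\sum b_*/s(p)\le1/4$, and at most $d$ poles remain. List the sizes of the remaining poles in nondecreasing order.

If $g(1)\ne1$, then $P(1)=Q(1)=0$. A common factor cancels, so at most $d-1$ poles remain. In this case we add an entry $0$ at the beginning of the list. Since $\Lambda_d$ is nonincreasing in $d$, we may replace $d$ by the length of the list. We write the list as $s_1\le\dots\le s_d$.

We first show that
$$\psi(b_*)\ge20^{-d-6}/L.\tag{5.7}$$
This follows from $\psi(b_*)\ge b_*$, except in case (b) with $s_*\le1/8$. In that case $[2s_*,2s_*]$ is a $(d+1)$-gap, and $f$ is analytic on $|1-w|\ge2s_*$, including at infinity. The maximum principle, Lemma 5.2 and (5.3) give
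$$1=f(0)\le10^{d+5}\psi(2s_*)\le16\cdot10^{d+5}\psi(b_*),$$
which implies (5.7).

For $0\le j\le d$, define
$$b_j=\min\Big\{b_*,\ \min_{i>j}2^{-i-2}s_i\Big\},\qquad X_j=\max\{K^2,N\psi(b_j)\},$$
so that $b_d=b_*$. If $g(1)=1$, then $\psi(0)=0$ and $[0,b_0]$ is a $0$-gap. If $g(1)\ne1$, then $b_0=0$. Lemma 5.3 in the first case and Lemma 5.1 in the second give
$$X_0\le10^{28}K^2.\tag{5.8}$$

Let $1\le j\le d$ and $a=\min\{2s_j,b_j\}$. Since $b_{j-1}=\min\{b_j,2^{-j-2}s_j\}$, we have $b_{j-1}\le a\le2^{j+3}b_{j-1}$. Hence $N\psi(a)\le2^{j+4}X_{j-1}$, by (5.3) if $b_{j-1}>0$ and trivially otherwise.

If $a<b_j$, then $[a,b_j]$ is a $j$-gap: the poles among the first $j$ entries are inner, and $\sum_{i>j}b_j/s_i\le1/4$. Thus (5.4) holds with $b=b_j$. If $a=b_j$, it holds trivially. In either case,
$$\log X_j\le7(j+4)\log10+\log K^2+16\cdot20^{j+4}X_{j-1}.$$
Put $Y_j=20^{j+6}X_j$. Since $X_{j-1}\ge K^2\ge1$, we obtain
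$$\log Y_j\le\big(20j+87+16\cdot20^{j+4}\big)X_{j-1}\le Y_{j-1}.$$

By (5.7), $Y_d\ge N/L$. All the $Y_j$ are at least $1$, so induction gives $\Lambda_i(N/L)\le Y_{d-i}$ for $0\le i\le d$. With (5.8), we conclude that
$$\Lambda_d(N/L)\le Y_0\le20^6\cdot10^{28}(2NE_N)^2\le10^{38}N^2E_N^2.$$
This is the asserted bound. □

**Corollary 5.5.** *Let $N\ge2$ and $c=10^{-19}$.*

(i) *If $d\ge0$, $L\ge1$ and $d+L\ge2$, then*
$$\frac{c\sqrt{\Lambda_d(N/L)}}N\le\inf_{\mathcal M(d,L)}E_N\le\frac{810\sqrt{\Lambda_d(N/L)}}N.$$

(ii) *If $n\ge2$, the infimum of $E_N$ over all $n$-vector schemes satisfies the same bounds with $\Lambda_{n-1}(N)$ in place of $\Lambda_d(N/L)$.*

(iii) *Fix $C\ge810$. The least $n$ for which some $n$-vector scheme has $E_N\le C/N$ is $\log^*N+O(1)$, where the implied constant depends only on $C$.*

*Proof.* Parts (i) and (ii) combine Theorems 4.1 and 5.4. For (iii), Theorem 4.1 shows that $n=\log^*N+1$ suffices. Conversely, $E_N\le C/N$ forces $\Lambda_{n-1}(N)\le(C/c)^2$ by Theorem 5.4. Hence $\log^*N\le n-1+\log^*((C/c)^2)$. □

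**Remark 5.6.** Theorem 5.4 places no restriction on the signs or sizes of the coefficients. Thus, even outside (D), no constant real parameters give aKM a value of $E_N$ of smaller order than $\sqrt{\log N}/N$. The same holds for the two 2-vector methods of [8, 9].

## 6. CONCLUSION

With parameters tuned to the horizon and a common starting point, the convex combination step of Lv and Mo improves the worst-case residual from order $N^{-1/2}$ to order $\sqrt{\log N}/N$. No inertia allowed by their conditions improves this order. For constant-coefficient schemes, each additional stored vector gains exactly one more logarithm in $E_N$, until the order $1/N$ is reached at $\log^*N+O(1)$ vectors.

These results concern orders of magnitude, and the constants have not been optimized. Theorem 5.4 does not cover guarantees for the single index $N$, or for output points other than the evaluation points. Whether the same hierarchy holds for those criteria remains open.
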